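# A Short Proof of Width-Independent Sample Complexity for Deep Dirichlet Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jeon, Zhu, and Van Roy bound the sample complexity of learning a deep ReLU network drawn from a Dirichlet prior. Their bound is independent of width and, up to logarithms, linear in depth. We give a short, self-contained proof with the same constants. When the neurons feeding a unit are listed in size-biased order, their weights decay geometrically. We keep the first few, add Gaussian noise to them, and follow the squared error through the network with one second-moment calculation. The same calculation yields their bound for independent weights. An appendix shows that two misprints in the original formulation must be corrected for the theorem to hold.

## 1 Introduction

How many examples does it take to learn a network that is both deep and arbitrarily wide? Parameter counting gives answers that grow with width (Harvey et al., 2017), and norm-based bounds can grow exponentially with depth (Bartlett et al., 2017). Jeon, Zhu, and Van Roy (2022), henceforth JZV, avoid both difficulties by averaging over a prior. Their main theorem concerns networks of depth $K$, input dimension $d$, and width $N$, with Dirichlet weights of scale $M$. It states that $\tilde O(d^2MK/\epsilon)$ examples suffice for average error $\epsilon$, however large $N$ may be.

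Their proof has two parts. To remove width, they sample neurons with replacement in the manner of Barron (1993), bound the number of distinct neurons drawn, encode their multiplicities, and quantize their directions with a cover of the sphere. To control depth, they split a conditional mutual information across layers and compare each term with one in which the layer's true input is revealed. They then insert average Lipschitz constants and recombine the single-layer rate-distortion functions. Later analyses of one hidden layer keep the sampling construction (Jeon and Van Roy, 2022, 2024a,b), and the last of these devotes an appendix to counting distinct neurons. We know of no other proof of the deep result.

**We prove the theorem from one fact about Dirichlet vectors and one second-moment calculation.** Each output weight is absorbed into its neuron's input vector, and the neurons are listed in size-biased order. A prefix of fixed length then approximates the whole list, so the problem reduces to counting parameters. There are no multiplicities to encode, no random number of neurons, and no cover. **Depth is handled by a recursion for squared error, with no layerwise decomposition of the distortion.**

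The framework and Lemma 1 are due to JZV, as are the ideas of measuring stability in mean square and, for independent weights, of adding Gaussian noise. Size-biased ordering of Dirichlet vectors is classical (Patil and Taillie, 1977; Pitman and Tran, 2015), as is truncation of stick-breaking weights (Ishwaran and James, 2001). Our noise is the standard Gaussian test channel (Cover and Thomas, 2006, Chapter 10), and rescaling neurons by homogeneity is also standard (Neyshabur et al., 2015). In related models, Lee et al. (2022) bound the mean-squared error of pruning, and Nguyen and Barbier (2026) heuristically split Bayes error into a cost per learned neuron and a discarded tail.

## 2 Error, Regret, and Sample Complexity

An environment $\mathcal E$ is identified with a random function $f:\mathbb R^d\to\mathbb R$. It responds to iid inputs $X_0,X_1,\dots$ with outputs $Y_{t+1}=f(X_t)+W_{t+1}$, where $W_{t+1}\sim\mathcal N(0,\sigma^2)$. The function, inputs, and noise terms are independent. We write $(X,Y)$ for a generic pair and $H_t=(X_0,Y_1,\dots,Y_t,X_t)$ for the history.

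Given $H_t$, an agent predicts a distribution $P_t$ and incurs error $\mathbf d_{\rm KL}(\mathcal N(f(X_t),\sigma^2)\,\|\,P_t)$. The *regret* $\mathcal R(T)$ is the least possible expected total error over $t=0,\dots,T-1$. The *sample complexity* is
$$T_\epsilon=\min\{T\ge1:\mathcal R(T)\le\epsilon T\}.$$

A *proxy* is a random variable $\tilde{\mathcal E}$ that is independent of the data given $\mathcal E$. Its *rate* is $\mathbb I(\mathcal E;\tilde{\mathcal E})$. Its *distortion* is $\mathbb I(\mathcal E;Y|\tilde{\mathcal E},X)$, the expected error of the prediction $\mathbb P(Y\in\cdot|\tilde{\mathcal E},X)$. The *rate-distortion function* $\mathbb H_\epsilon(\mathcal E)$ is the infimum of the rates of proxies with distortion at most $\epsilon$. We take $\sigma^2,\epsilon>0$, since otherwise the bounds are infinite.

## 3 Information

We need two elementary inequalities. Throughout, $\mathbf h$ denotes differential entropy.

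**Lemma 1 (regret bound).** *For all $T\ge1$ and $\epsilon>0$,*
$$\mathcal R(T)=\mathbb I(\mathcal E;H_T)\le\mathbb H_\epsilon(\mathcal E)+\epsilon T.$$

**Proof.** By Gibbs' inequality, the best prediction is $\mathbb P(Y_{t+1}\in\cdot|H_t)$. Its expected error is $\mathbb I(\mathcal E;Y_{t+1}|H_t)$, and these terms sum to $\mathbb I(\mathcal E;H_T)$. For any proxy,
$$\mathbb I(\mathcal E;H_T)\overset{(a)}{\le}\mathbb I(\mathcal E;\tilde{\mathcal E})+\sum_{t=0}^{T-1}\mathbb I(\mathcal E;Y_{t+1}|\tilde{\mathcal E},H_t)\overset{(b)}{\le}\mathbb I(\mathcal E;\tilde{\mathcal E})+T\,\mathbb I(\mathcal E;Y|\tilde{\mathcal E},X),$$
where $(a)$ follows from the chain rule. For $(b)$, each summand equals $\mathbf h(Y_{t+1}|\tilde{\mathcal E},H_t)-\mathbf h(W_{t+1})$, which can only grow when $H_t$ is replaced by $X_t$. ∎

**Lemma 2 (gaussian channel).** *For all random variables $C$ and real random variables $S$, if $Z\sim\mathcal N(0,\tau^2)$ is independent of $(\mathcal E,S,C)$, then*
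$$\mathbb I(\mathcal E;S+Z\,|\,C)\le\frac12\ln\left(1+\frac{\mathbb E[S^2]}{\tau^2}\right).$$

**Proof.** The left side is at most $\mathbf h(S+Z)-\mathbf h(Z)$, and a Gaussian maximizes entropy for a given second moment. ∎

Lemma 2 will bound both rate and distortion. For the latter, suppose that the proxy determines a function $\tilde f$. Taking $C=(\tilde{\mathcal E},X)$ and $S=f(X)-\tilde f(X)$ gives
$$\mathbb I(\mathcal E;Y|\tilde{\mathcal E},X)\le\frac{\mathbb E[(f(X)-\tilde f(X))^2]}{2\sigma^2}.\tag{1}$$

## 4 Deep Neural Network Environments

### 4.1 Dirichlet Prior

The input satisfies $\mathbb E[X_i^2]\le1$ for every coordinate $i$. Each of the $K$ layers has its own neurons $A_1,\dots,A_N\sim\mathcal N(0,I_d/d)$. They feed $d$ *units*, or one unit in the last layer, each of the form
$$g(u)=\sqrt M\sum_{j=1}^N s_jw_j\,{\rm ReLU}(A_j^\top u).$$
Every unit has its own weights $w\sim{\rm Dirichlet}(M/N,\dots,M/N)$ and fair signs $s_1,\dots,s_N$. All neurons, weight vectors, and signs are independent.

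Let $U_0=X$. For $k<K$, the coordinates of $U_k$ are the values ${\rm ReLU}(g(U_{k-1}))$ of the units in layer $k$. The last unit gives $f(X)=U_K=g(U_{K-1})$. In the notation of JZV, the coefficients $\sqrt M s_jw_j$ of a unit form a row of $B^{(k)}$.

JZV assume $M\ll N$, which their stability lemma makes precise as $M\le\sqrt N$. We assume only $M\le N$.

As in their stability calculation and their Appendix E.1.2, each weight has its own sign. A display in their Section 7.3 instead attaches one sign to a whole row. Under that reading the theorem is false (Proposition 9).

### 4.2 Removing the Dependence on Width

Draw the indices $1,\dots,N$ without replacement, each time with probability proportional to $w_j$. Let $w_{(1)},\dots,w_{(N)}$ be the weights in the order drawn. This is the *size-biased order*.

**Lemma 3 (geometric decay).** *For all integers $m\ge0$,*
$$\mathbb E\Big[\sum_{j>m}w_{(j)}^2\Big]\le\frac{1+M/N}{1+M}\left(\frac{M}{M+2}\right)^m.$$

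**Proof.** Let $\alpha=M/N$, and let $D$ be ${\rm Dirichlet}(\alpha,\dots,\alpha)$ with $n$ coordinates. We use two textbook facts. First, $\mathbb E[D_i^p]=\prod_{q=0}^{p-1}\frac{\alpha+q}{n\alpha+q}$, which gives the case $m=0$. Second, deleting $D_i$ and renormalizing leaves such a vector with $n-1$ coordinates, independent of $D_i$.

The chance of drawing $i$ depends on $D_i$ alone, so the second fact also applies to the drawn coordinate. By induction, given the first $m<N$ draws and their weights, the remaining $n=N-m$ weights are distributed as $rD$, where $r$ is their known total. Their expected sum of squares is $r^2n\,\mathbb E[D_1^2]$, and the next draw removes $r^2n\,\mathbb E[D_1^3]$ in expectation. The fraction removed is
$$\frac{\mathbb E[D_1^3]}{\mathbb E[D_1^2]}=\frac{\alpha+2}{n\alpha+2}\ge\frac2{M+2}.$$
This proves the bound for $m\le N$, and beyond that the sum is empty. ∎

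Put the terms of each unit in that unit's own size-biased order, relabel the signs to match, and set $v_j=\sqrt M\,w_{(j)}A_{(j)}$. By homogeneity,
$$g(u)=\sum_j s_j\,{\rm ReLU}(v_j^\top u).$$
The order does not depend on the neurons or the signs. So the signs are still independent, fair, and independent of the $v_j$. Each $v_j$ has the same law as $-v_j$, and
$$\mathbb E[v_jv_j^\top]=\lambda_jI_d/d,\qquad\text{where }\lambda_j=M\,\mathbb E[w_{(j)}^2].$$

Fix an integer $\ell\ge1$, and let $m=M\ell$ and $\eta=3^{-\ell}$. Since $M\le N$ and $(1+2/M)^M\ge3$, Lemma 3 gives
$$\sum_j\lambda_j\le2,\qquad\sum_{j>m}\lambda_j\le2\eta.\tag{2}$$
With fresh independent noise $Z_j\sim\mathcal N(0,\eta(1-\eta)\lambda_jI_d/d)$, define
$$\tilde v_j=\begin{cases}(1-\eta)v_j+Z_j,& j\le m,\\ 0,& j>m,\end{cases}\qquad\quad \tilde g(u)=\sum_js_j\,{\rm ReLU}(\tilde v_j^\top u).$$
Our proxy $\tilde{\mathcal E}$ lists the pairs $(s_j,\tilde v_j)$ with $j\le m$, for every unit. It determines each $\tilde g$ without recording which of the $N$ neurons were kept.

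**Lemma 4 (proxy rate).** *For all $\ell\ge1$,*
$$\mathbb I(\mathcal E;\tilde{\mathcal E})\le dKm\left(\ln2+\frac d2\ln\frac1\eta\right).$$

**Proof.** There are at most $dKm$ pairs. Reveal their entries one at a time and apply the chain rule. A sign contributes at most $\ln2$. By Lemma 2, with $C$ the entries already revealed, a coordinate of $\tilde v_j$ contributes at most
$$\frac12\ln\left(1+\frac{(1-\eta)^2}{\eta(1-\eta)}\right)=\frac12\ln\frac1\eta.$$
Only the noise needs to be independent here, so it does not matter that units share neurons. ∎

### 4.3 Propagating Error Across Layers

Let $\tilde U_0=X,\tilde U_1,\dots,\tilde U_K$ be the layer outputs when every $g$ is replaced by $\tilde g$.

**Lemma 5 (proxy error).** *For all $\ell\ge1$, we have $\mathbb E[U_K^2]\le1$ and $\mathbb E[(U_K-\tilde U_K)^2]\le2K\eta$.*

**Proof.** For one unit and fixed $u,\tilde u\in\mathbb R^d$,
$$\begin{aligned}
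\mathbb E\big[(g(u)-\tilde g(\tilde u))^2\big]
&\overset{(a)}{=}\sum_j\mathbb E\big[({\rm ReLU}(v_j^\top u)-{\rm ReLU}(\tilde v_j^\top\tilde u))^2\big]\\
&\overset{(b)}{\le}\frac12\sum_j\mathbb E\big[(v_j^\top u-\tilde v_j^\top\tilde u)^2\big]\\
&\overset{(c)}{=}\sum_{j\le m}\frac{\lambda_j}{2d}\big(\eta\|u\|^2+(1-\eta)\|u-\tilde u\|^2\big)+\sum_{j>m}\frac{\lambda_j}{2d}\|u\|^2\\
&\overset{(d)}{\le}\frac{2\eta\|u\|^2+\|u-\tilde u\|^2}{d},
\end{aligned}$$
where $(a)$ follows from averaging over the signs. Step $(b)$ holds because $(v_j,\tilde v_j)$ has the same law as its negative and, for real $y,z$,
$$({\rm ReLU}(y)-{\rm ReLU}(z))^2+({\rm ReLU}(-y)-{\rm ReLU}(-z))^2\le(y-z)^2.$$
Step $(c)$ follows from $\mathbb E[v_j\tilde v_j^\top]=\mathbb E[\tilde v_j\tilde v_j^\top]=(1-\eta)\lambda_jI_d/d$ for $j\le m$, and $(d)$ follows from (2). Stopping at $(c)$ with $\tilde u=0$ also gives $\mathbb E[g(u)^2]\le\|u\|^2/d$.

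The pairs $(g,\tilde g)$ of layer $k$ are independent of $(U_{k-1},\tilde U_{k-1})$, and the outer ReLU increases neither norms nor distances. Summing over the $d$ units gives, for $k<K$,
$$\mathbb E\|U_k\|^2\le\mathbb E\|U_{k-1}\|^2\le d,\qquad \mathbb E\|U_k-\tilde U_k\|^2\le2\eta d+\mathbb E\|U_{k-1}-\tilde U_{k-1}\|^2\le2\eta dk.$$
Applying the two single-unit bounds to the last unit gives the result. ∎

### 4.4 Sample Complexity Bounds

It remains to choose $\ell$.

**Theorem 6 (dirichlet network bounds).** *For all positive integers $d,K,M,N$ with $M\le N$ and all $\sigma^2,\epsilon>0$, if $\mathcal E$ is the environment of Section 4.1, then*
$$\mathbb H_\epsilon(\mathcal E)\le d^2MK\ln^2\left(\frac{3K}{\sigma^2\epsilon}\right),\qquad T_\epsilon\le\max\left\{1,\ \frac{2d^2MK}{\epsilon}\ln^2\left(\frac{6K}{\sigma^2\epsilon}\right)\right\}.$$

**Proof.** Let $L=\ln(3K/(\sigma^2\epsilon))$. We show that
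$$\mathbb H_\epsilon(\mathcal E)\le d^2MKL^2/\ln3.\tag{3}$$
If $\sigma^2\epsilon\ge1/2$, then (1) with $\tilde f=0$ and Lemma 5 show that a constant proxy suffices, so $\mathbb H_\epsilon(\mathcal E)=0$.

Otherwise $L>\ln6$. Take $\ell=\lfloor L/\ln3\rfloor\ge1$, so that $\eta\le3e^{-L}=\sigma^2\epsilon/K$. By (1) and Lemma 5, the distortion is at most $K\eta/\sigma^2\le\epsilon$. By Lemma 4, the rate is at most
$$dK\cdot\frac{ML}{\ln3}\left(\frac L2+\frac{dL}2\right),$$
which proves (3).

Now let $\bar T$ be the second entry of the maximum. Lemma 1 and (3), both at $\epsilon/2$, give $\mathcal R(T)\le\epsilon T$ whenever $T\ge\bar T/\ln3$. Hence $T_\epsilon\le1+\bar T/\ln3$.

To absorb the rounding term, suppose $T_\epsilon>1$. Then $\epsilon<\mathcal R(1)\le\frac12\ln(1+\sigma^{-2})$ by Lemmas 2 and 5, so $\sigma^{-2}>e^{2\epsilon}-1\ge2\epsilon e^\epsilon$. Thus $\bar T\ge2(\epsilon+\ln12)^2/\epsilon\ge8\ln12$, which implies $1+\bar T/\ln3\le\bar T$. ∎

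The first bound is exactly that of JZV. The second is what their argument derives from the first, with the maximum reflecting $T_\epsilon\ge1$. Their printed statement omits the square on the second logarithm, and it is false without the square (Proposition 8).

### 4.5 Independent Prior

JZV also treat ordinary ReLU networks with $K$ layers, hidden width $N$, a linear scalar output, and inputs as above. The weights are independent with mean zero, and their variance is $1/n$ in a layer with $n$ inputs. Here no reordering is needed.

**Theorem 7 (independent network bounds).** *For all such networks, if $2\sigma^2\epsilon<K$, then*
$$\mathbb H_\epsilon(\mathcal E)\le\frac{KN^2+dN}{2}\ln\frac{K}{2\sigma^2\epsilon},\qquad T_\epsilon\le\left\lceil\frac{KN^2+dN}{\epsilon}\ln\frac{K}{\sigma^2\epsilon}\right\rceil.$$

**Proof.** Let $\eta=2\sigma^2\epsilon/K$. Replace each row $a$ of each weight matrix by $\tilde a=(1-\eta)a+Z$, where $Z\sim\mathcal N(0,\eta(1-\eta)I_n/n)$. As in Lemma 4, each of the at most $KN^2+dN$ weights adds at most $\frac12\ln\frac1\eta$ to the rate.

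We have $\mathbb E[(a^\top u)^2]=\|u\|^2/n$ and, as in step $(c)$,
$$\mathbb E[(a^\top u-\tilde a^\top\tilde u)^2]\le\frac{\eta\|u\|^2+\|u-\tilde u\|^2}{n}.$$
So every coordinate has second moment at most $1$, and the mean-squared error per coordinate grows by at most $\eta$ per layer. By (1), the distortion is at most $K\eta/(2\sigma^2)=\epsilon$. Lemma 1 at $\epsilon/2$ gives the second bound. ∎

## 5 Closing Remarks

The proof accounts for each factor in Theorem 6. There are about $dK$ units, each unit keeps about $ML$ neurons, each neuron has $d$ coordinates, and each coordinate costs about $L/2$ nats. Of the law of the neurons, we used only symmetry and the second moment $I_d/d$. The theorem therefore also holds for neurons drawn uniformly from the unit sphere, as in the experiments of JZV.

## Appendix A. Proofs That the Two Corrections Are Necessary

Nothing in this appendix is used to prove Theorems 6 and 7.

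Both counterexamples take $d=2$ and $T=N^5$. Inputs are uniform on the $N^4$ points $x_i=(\cos i\theta,\sin i\theta)$, where $\theta=2\pi/N^4$. Write $g(x)=\sum_jb_j{\rm ReLU}(A_j^\top x)$ for the first unit of the first layer. Let $G$ be the event that

- every $x_i$ occurs among $X_0,\dots,X_{T-1}$,
- every $\|A_j\|$ is at least $1/N$, and
- any two of the lines $A_j^\perp$ meet at an angle greater than $2\theta$.

A union bound gives $\mathbb P(G^c)\le N^4e^{-N}+1/N+4/N^2$.

On $G$, let $x_i$ be a grid point nearest to $A_j^\perp$. Every other neuron is linear on the arc from $x_{i-1}$ to $x_{i+1}$. Since $x_{i-1}+x_{i+1}=2\cos(\theta)x_i$,
$$g(x_{i-1})+g(x_{i+1})-2\cos(\theta)g(x_i)=b_j\|A_j\|\sin\psi,$$
where $\psi\in[\theta/2,\theta]$ is determined by $A_j$. For $N\ge2$ we have $\sin\psi\ge3/N^4$.

Fix neurons and inputs in $G$, and suppose the values $g(X_t)$ are observed with independent noise of variance $\tau^2$. The identity above estimates each $b_j$ with mean-squared error at most $\tau^2N^{10}$. Let $z\in\mathbb R^p$ have coordinates that are sums of subsets of the $b_j/\sqrt M$. Each coordinate is then estimated with mean-squared error at most $\tau^2N^{12}$. By the maximum entropy bound, the observations carry at least
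$$\mathbf h(z)-\frac p2\ln(2\pi e\,\tau^2N^{12})\tag{4}$$
nats about $z$. By Lemma 1 and the chain rule, $\mathcal R(T)$ is at least the information that the outputs carry about $z$, conditioned on the inputs and on any function of the network's weights.

**Proposition 8 (the square is necessary).** *The bound $T_\epsilon\le\frac{2d^2MK}{\epsilon}\ln\frac{6K}{\sigma^2\epsilon}$ fails for $K=M=\epsilon=1$, $N=34$, and all sufficiently small $\sigma$.*

**Proof.** The vector $z=(b_1,\dots,b_{33})$ has finite differential entropy, and $\mathbb P(G)\ge1/2$. So (4) gives $\mathcal R(T)\ge\frac{33}2\ln\frac1\sigma-O(1)$ as $\sigma\to0$.

Lemma 1 with a constant proxy gives $\mathcal R(T)\le T\mathcal R(1)$. If $T_\epsilon<T$, it would follow that $\mathcal R(T)\le T\mathcal R(T_\epsilon)\le T^2$, which fails for small $\sigma$. Hence $T_\epsilon\ge T$, and $T_\epsilon\ge\mathcal R(T_\epsilon)\ge\mathcal R(T)$. The proposed bound is only $16\ln\frac1\sigma+O(1)$. ∎

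**Proposition 9 (separate signs are necessary).** *If all weights of a unit share one fair sign, the first bound of Theorem 6 fails for $K=40$, $N=M^2$, $\sigma^2=1/\epsilon=T$, and all sufficiently large $M$.*

**Proof.** With probability $4^{-39}$, the two units have signs $(+,-)$ in every layer $k<K$. The second coordinate of each such $U_k$ then vanishes. By homogeneity, $f=\pm\Gamma g$, where
$$\Gamma=\prod_{k=2}^{40}\Big(\sqrt M\sum_jw_j^{(k)}\,{\rm ReLU}(A^{(k)}_{j,1})\Big)$$
and $w^{(k)}$ belongs to the first unit of layer $k$. Each sum has a fixed positive mean and variance $O(1/M)$, so $\mathbb P(\Gamma\ge M^{19})\to1$.

Condition on the inputs, the signs, the neurons, and all later layers. Suppose that $G$, the sign pattern, and $\Gamma\ge M^{19}$ all hold. These three events are independent, so their intersection has probability bounded away from zero. On it we observe $g$ with $\tau=\sigma/\Gamma$, so $\tau^2N^{12}\le M^{-4}$.

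Split the Dirichlet weights of $g$ into $M$ equal blocks, and let $z$ list the first $M-1$ block sums. This vector is uniform on a simplex, so $\mathbf h(z)=-\ln((M-1)!)$. Then (4) is at least $(M-1)(\ln M-O(1))$, and therefore $\mathcal R(T)/M\to\infty$. But Lemma 1 and the first bound of Theorem 6 would give $\mathcal R(T)\le160M\ln^2(120)+1$. ∎
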